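# A Short Proof of the Sample Complexity of Example Selection for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) depends on the demonstrations in the prompt, and each candidate subset of demonstrations costs calls to a large language model (LLM) to evaluate. Venktesh, Levi and Anand (2026) bound the number of evaluations made by their bandit algorithm DearICL, using a confidence event and a four-case lemma. We prove their sample complexity bound, with its printed constant, from **one chain of inequalities and a count of pulls**. We keep the two assumptions made inside their proof, weaken one, and show that neither can be removed. A short argument without cases also strengthens their lemma and improves the dependence on the reward gaps. Their supporting bound on pairwise gap error is false as printed. We prove a corrected version with optimal coefficients.

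## 1 Introduction

An LLM can be adapted to a task by showing it a few solved examples, but the result depends on which examples appear together. One way to choose them is *top-$m$ arm identification*. Every subset of examples is an arm, and pulling it means running the LLM on validation queries. The number of pulls is then the main cost.

DearICL (Venktesh et al., 2026; henceforth *the source*) estimates rewards with a non-linear ranking surrogate and measures uncertainty by Monte Carlo dropout. Its analysis culminates in a bound on the stopping time, Theorem 3.3, which we take as its main theorem. The argument has three stages. Theorem 3.2 supports a confidence event. Lemma 3.4 bounds the gap index on that event, with four cases according to whether each of two arms is optimal. The resulting inequality is then inverted to count pulls.

Our observation is that the printed bound needs neither of the first two stages. While the algorithm runs, its confidence width exceeds the tolerance, and this alone limits the pulls of each arm. We keep the source's numbering and prove the following.

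- **Sample complexity (Theorem 3.3).** Under the assumptions of the source's proof, the printed bound holds on every run, even outside the confidence event. We also allow the stability, bias and range terms that the source's proof discards.
- **Gap dependence (Lemma 3.4).** Before stopping, both ambiguous arms have gap at most twice the width. This implies the source's lemma for those rounds, and the same proof covers the last round.
- **Pairwise gap error (Theorem 3.2).** We correct the constants and give a complete proof.

Neither of the source's theorems is true word for word. Theorem 3.3 needs assumptions that appear only in its proof, and Theorem 3.2 needs different constants. Section 4 gives counterexamples. Our proofs of the three results above invoke no result from the source or the other cited papers.

## 2 Related Works

**Exemplar selection for ICL.** CASE (Purohit et al., 2025) selects demonstrations with a linear surrogate and a shortlist of challengers. DearICL keeps the shortlist and makes the surrogate non-linear. We know of no other proof of its guarantees.

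**Top-$m$ identification in stochastic bandits.** Comparing two ambiguous arms and charging pulls to a shrinking width goes back to LUCB (Kalyanakrishnan et al., 2012) and UGapE (Gabillon et al., 2012). The closest analysis to ours is that of GIFA (Réda et al., 2021), which extends a lemma of Xu et al. (2018) and is followed by CASE and the source. The counting step and the inequality "index at most width" belong to this literature. What we add is that they suffice here, together with a case-free proof of a stronger lemma.

**Empirical Bernstein bounds.** Audibert et al. (2009) and Maurer and Pontil (2009) control the mean and the variance separately, obtaining coefficients $3$ and $7/3$ in the range term. We follow the betting approach, which lower-bounds the best wealth in hindsight (Orabona and Jun, 2024; Jang et al., 2023). The maximal inequality we need, Lemma A.1, was conjectured by Wang and Zhao (2003) and proved by Ming et al. (2026) using symmetric polynomials. Our proof is a continuous version of their first-passage argument. Its product-rule decomposition also appears in Orabona (2026), who credits it to Zhu and Duchi (2026).

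## 3 Methods

### 3.1 Problem Definition

There are $K$ arms, with true rewards $\rho(a)$. Fix $\varepsilon>0$, $\delta\in(0,1)$ and a number $N$ of dropout passes, and put
$$\ell=\frac{\log(2K^2/\delta)}{N}.$$

In round $t\ge1$ the surrogate returns score vectors $y^{(1)},\dots,y^{(N)}\in\mathbb R^K$, which are i.i.d. given its weights. Let $\hat\rho_t(a)$ be the average score of arm $a$. Let $\widehat V_{ij,t}$ be the sample variance, with divisor $N$, of the differences $y_i^{(k)}-y_j^{(k)}$.

Write $\mu_t(a)$ for the expected score given the weights. The *bias* in round $t$ is $\beta_a=|\mathbb E\mu_t(a)-\rho(a)|$, denoted $b_a$ in the source. The *stability error* $\varepsilon_t^{\rm stab}$ is any number such that, almost surely, for all $i,j$,
$$\big|\mu_t(i)-\mu_t(j)-\mathbb E[\mu_t(i)-\mu_t(j)]\big|\le\varepsilon_t^{\rm stab}.$$
The source gives this number no explicit value and uses only this property of it.

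For multipliers $c_t,\kappa\ge0$, the *remainder*, *width* and *gap index* are
$$
\begin{aligned}
r_t(i,j)&=\varepsilon_t^{\rm stab}+\beta_i+\beta_j+\kappa\ell,\\
W_t(i,j)&=c_t\sqrt{2\widehat V_{ij,t}\,\ell}+r_t(i,j),\\
B_t(i,j)&=\hat\rho_t(i)-\hat\rho_t(j)+W_t(i,j).
\end{aligned}
$$
The source leaves $c_t$ to the user. It takes $\kappa=4M/3$, where $2M$ bounds the centred score differences in absolute value.

### 3.2 DearICL: The Algorithm and the Assumptions of Its Analysis

The algorithm keeps a set $U_t$ of $m$ candidates and a disjoint set $C_t$ of $m'\ge1$ challengers. We call $U_t\cup C_t$ the *pool*. With the time indexing of the source's proofs, round $t$ runs as follows.

1. Swap the lowest-scoring candidate with the highest-scoring challenger, if the challenger's estimate is at least as large.
2. Draw $m'$ arms from outside the pool. Keep as challengers the best $m'$ among these and the current challengers.
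3. Choose $b_t\in U_t$ and $ch_t\in C_t$ to maximize $B_t(ch_t,b_t)$.
4. If this maximum is at most $\varepsilon$, stop and set $\tau_\delta=t$. Otherwise pull the arm of larger variance among $b_t,ch_t$, or both, and retrain.

Let $n_t(a)$ count the pulls of $a$ before round $t$. As in the source, the *effective variance* of an arm $a$ pulled in round $t$ is a number $\sigma_{a,t}^2$ satisfying
$$n_t(a)\,\widehat V_{b_t\,ch_t,t}\le\sigma_{a,t}^2.\tag{1}$$

The source's guarantee concerns the arms in the pool. So let $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$ be the rewards in the current pool, and define
$$\Delta_t(a)=\max\{\rho(a)-\rho_{(m+1)},\ \rho_{(m)}-\rho(a)\}.$$
This is the usual gap: the first entry applies to the top $m$ arms and the second to the others.

We make two assumptions, both taken from the source's proof.

**(A1)** $\hat\rho_t(ch_t)\le\hat\rho_t(b_t)$. The source postulates this without proof as "Property 1". It is automatic if $U_t$ holds the $m$ highest estimates in the pool, as in GIFA. Sorting the pool after step 2 enforces it without any LLM call.

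**(A2)** $r_t(b_t,ch_t)\le2\varepsilon/3$. The source's proof discards the remainder, which amounts to the stronger assumption $r_t=0$.

### 3.3 Sample Complexity Theoretical Bounds

**Definition 3.1 (Good gap indices).** Let $\mathcal E$ be the event that $\rho(i)-\rho(j)\le B_t(i,j)$ for all rounds $t$ and all ordered pairs $i,j$.

**Theorem 3.2 (Pairwise gap error).** *Fix a round $t$. Suppose that, given the weights, each difference $y_i-y_j$ lies in an interval of length $R>0$. If $c_t\ge1$ and $\kappa\ge R$, then with probability at least $1-\delta/2$, all pairs satisfy*
$$\big|(\hat\rho_t(i)-\hat\rho_t(j))-(\rho(i)-\rho(j))\big|\le W_t(i,j).$$

**Theorem 3.2 Proof:** See Appendix A.

This is the source's inequality whenever $c_t\ge1$ and $R\le4M/3$. For scores in $[0,M]$ one can take $\kappa=2M$. Under the source's boundedness assumption alone, one can take $\kappa=4M$.

**Theorem 3.3 (Sample complexity).** *Let $c_t,\kappa\ge0$ be arbitrary, and assume (A1) and (A2) in all rounds $t<\tau_\delta$. Then*
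$$\tau_\delta\le\inf\Big\{u>0:\ u>1+H^\varepsilon(u)\,\frac{\log(2K^2/\delta)}{N}+K\Big\},\tag{2}$$
*where*
$$H^\varepsilon(u)=18\sum_{a\in[K]}c_t^2\sigma_{a,t}^2\,\max\Big\{\varepsilon^{-2},\Big(\frac{\varepsilon+\Delta_t(a)}{3}\Big)^{-2}\Big\}.\tag{3}$$
*Moreover, on $\mathcal E$:*

*(i) at stopping, every candidate $i$ has $\rho(i)\ge\rho_{(m)}-\varepsilon$;*

*(ii) the maximum in (3) can be replaced by $\max\{\varepsilon,\Delta_t(a)/2\}^{-2}$.*

The source leaves the index $t$ in (3) free. Following its derivation, we evaluate the summand of $a$ at a round in which $a$ is pulled, namely the last such round up to $u$. The summand is zero if there is none. Any uniform upper bound on $c_t\sigma_{a,t}$ may be substituted.

**Theorem 3.3 Proof:** Suppose $a$ is pulled in round $t$. The stopping rule, (A1) and (A2) give, in that order,
$$\varepsilon<B_t(ch_t,b_t)\le W_t(b_t,ch_t)\le c_t\sqrt{2\widehat V_{b_t\,ch_t,t}\,\ell}+\tfrac23\varepsilon.\tag{4}$$
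Hence $\varepsilon^2\le18c_t^2\,\widehat V_{b_t\,ch_t,t}\,\ell$. Multiplying by $n_t(a)$ and using (1),
$$n_t(a)\le18\,c_t^2\sigma_{a,t}^2\,\ell\,\varepsilon^{-2}.\tag{5}$$

Now let $0<u<\tau_\delta$. Each of the first $\lfloor u\rfloor$ rounds contains a pull. An arm whose last pull among them is in round $t$ receives $n_t(a)+1$ pulls. Summing (5) over the arms gives $u-1<\lfloor u\rfloor\le H^\varepsilon(u)\ell+K$. So no $u<\tau_\delta$ belongs to the set in (2), which proves (2).

For (i), fix a candidate $i$ at the stopping time $t$. On $\mathcal E$, every challenger $j$ has $\rho(j)-\rho(i)\le B_t(j,i)\le\varepsilon$. Only the other $m-1$ candidates can therefore have reward above $\rho(i)+\varepsilon$, so $\rho_{(m)}\le\rho(i)+\varepsilon$. ∎

This completes the proof of the source's theorem. Since (5) holds arm by arm, it can also be summed over the final pool alone to bound the pulls of those arms.

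Part (ii) goes beyond the printed bound and is proved in Appendix B from the next lemma. GIFA and CASE state their bounds with the factor $\max\{\varepsilon,(\varepsilon+\Delta)/3\}^{-2}$, which is no larger than the one in (3). Part (ii) implies that form too, because $(\varepsilon+\Delta)/3$ is a convex combination of $\varepsilon$ and $\Delta/2$.

**Lemma 3.4.** *Consider a round satisfying (A1). Write $B=B_t(ch_t,b_t)$, $W=W_t(b_t,ch_t)$ and $\Delta=\max\{\Delta_t(b_t),\Delta_t(ch_t)\}$. On $\mathcal E$,*
$$\Delta\le2W+\max\{-B,0\}.$$
*In particular, $B\le\min\{2W-\Delta,0\}+W$, which is the source's Lemma 3.4.*

**Probability of $\mathcal E$.** Theorem 3.2 concerns one round, whereas $\mathcal E$ concerns all rounds. The source omits the passage from one to the other. To supply it, use $\ell_t=\log(2K^2t^2/\delta)/N$ in place of $\ell$ in round $t$. Under the hypotheses of Theorem 3.2, $\mathbb P(\mathcal E^c)\le\sum_t\delta/(2t^2)<\delta$. The proof above then gives $\tau_\delta\le u$ for every $u\ge1$ such that $u>1+H^\varepsilon(u)\ell_u+K$, provided (A1) and (A2) hold up to round $u$.

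## 4 Results

We now check that the hypotheses above are needed.

**RQ1:** Can the constants of Theorem 3.2 be lowered, in particular to the printed ones?

**RQ2:** Can either assumption of Theorem 3.3 be removed?

Both answers are negative. In every example the score distribution of each round is fixed in advance and has mean $\rho$, so $\beta_a=\varepsilon_t^{\rm stab}=0$.

### 4.1 Constants in the Pairwise Bound

**The condition $\kappa\ge R$ is necessary.** Take $K=2$ and $y_2=0$. Let $y_1$ equal $-R/2$ with probability $p$ and $R/2$ otherwise, and set $\delta=(1-p)^N/2$.

With probability $2\delta$, all passes return $R/2$. The sample variance is then zero and the error is $Rp$. Whatever $c_t$ is, the width equals
$$\kappa\Big(\frac{\log16}{N}-\log(1-p)\Big).$$
If $\kappa<R$, this is less than $Rp$ once $p$ is small and then $N$ is large.

For the printed value $\kappa=4M/3$, take $R=2M$, $p=1/4$ and $N=40$. The centred differences are $M/2$ and $-3M/2$, so the source's boundedness assumption holds. With probability $2\delta$, the error is $0.5M$ and the width is below $0.48M$.

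**The condition $c_t\ge1$ is necessary.** In the same example take $p=1/2$, and fix $\kappa$, $\delta$ and $c_t=c<1$. By the central limit theorem, as $N\to\infty$ the failure probability tends to
$$\mathbb P\big(|G|>c\sqrt{2\log(8/\delta)}\big),\qquad G\sim\mathcal N(0,1).$$
As $\delta\to0$ this is $\delta^{c^2+o(1)}$, which exceeds $\delta$.

### 4.2 Assumptions in the Sample Complexity Bound

**(A2) cannot be removed.** Let the surrogate return the true rewards, which are distinct and lie in $[0,M]$. Start with the true top $m$ arms as candidates. Take $\kappa=4M/3$, $\varepsilon<M/3$, and $\delta$ so small that $\ell\ge1$.

Then (A1) and $\mathcal E$ hold, and (1) holds with $\sigma_{a,t}=0$, so the claimed bound is finite. But every gap index is at least $-M+4M/3>\varepsilon$, and the algorithm never stops.

**(A1) cannot be removed, and a single swap does not imply it.** Take $K=7$, $m=3$, $m'=2$, $\varepsilon=1$ and any horizon $T$. Let one pass return
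$$y=(10,\ 0,\ 2,\ 1+\xi,\ 1-\xi,\ -10,\ -10),$$
where $\xi$ is uniform on $\{-4,0,4\}$ up to round $T$ and is zero afterwards. Choose $N$ even and so large that $r=\kappa\ell\le2/3$ and $c_t=(2\ell)^{-1/2}\ge1$. Then (A2) holds, and $W_t(i,j)=\widehat V_{ij,t}^{1/2}+r$. Start from candidates $\{1,2,4\}$ and challengers $\{3,5\}$.

With positive probability, the following happens in each of the first $T$ rounds. Half the values of $\xi$ are zero and the rest all equal $4$ or all equal $-4$. The sign is such that the current candidate among arms 4 and 5 has estimate $-1$, and the other has estimate $3$. Every pairwise error then has absolute value $\widehat V_{ij,t}^{1/2}$, so $\mathcal E$ holds.

In each of these rounds the swap exchanges arms 4 and 5, and arms 6 and 7 stay outside the pool. After the swap, $B_t(3,2)=2+r$, while every other challenger–candidate index is at most $1+r$. The algorithm therefore continues, with ambiguous arms 2 and 3.

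That pair has zero variance, so (1) holds with $\sigma_{a,t}=0$. The claimed bound does not depend on $T$, yet $\tau_\delta>T$.

## 5 Conclusion

The sample complexity bound of DearICL follows from the chain (4) and a count of pulls. The confidence event is needed only for correctness and for better dependence on the gaps, and neither requires a case analysis. The pairwise error bound holds with $c_t\ge1$ and $\kappa\ge R$, and neither threshold can be lowered.

## 6 Limitations

Like the source's bound, Theorem 3.3 is informative only when $c_t\sigma_{a,t}$ is controlled, and it certifies the output only within the final pool. We do not show that training makes the effective variance, bias or stability error small.

The counterexamples concern the probabilistic model used in the source's proofs and do not bear on its experiments. We leave open whether the printed coefficient $4M/3$ is valid under the additional assumption that scores lie in $[0,M]$ and are independent across arms.

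## A Proof for Theorem 3.2

**Notation and setup.** Let $X_1,\dots,X_N\in[0,1]$ be independent with common mean $\mu$. Write $\bar X$ for their average, $v$ for their sample variance with divisor $N$, and $d=\bar X-\mu$. We first show that
$$\mathbb P\big(d>\sqrt{2v\ell}+\ell\big)\le e^{-N\ell}.\tag{6}$$
This is trivial if $\mu=0$. Otherwise put $Z_k=X_k-\mu$ and
$$F(\lambda)=\prod_{k=1}^N(1+\lambda Z_k),\qquad 0\le\lambda\le1/\mu.$$
All factors are nonnegative, so $F(\lambda)$ is nondecreasing in each $Z_k$.

**Lemma A.1 (Ming et al., 2026).** *For $x>1$, $\mathbb P(\max_\lambda F(\lambda)\ge x)\le1/x$.*

*Proof.* Let $\Lambda$ be the first $\lambda$ with $F(\lambda)=x$, or $1/\mu$ if there is none. Let $I(\lambda)$ be the indicator that $F<x$ throughout $[0,\lambda]$. Let $I_k(\lambda)$ be the same indicator with $Z_k$ replaced by $0$.

By monotonicity, $Z_kI\le Z_kI_k$, whatever the sign of $Z_k$. The product rule gives
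$$F(\Lambda)-1=\int_0^{1/\mu}F'(\lambda)I(\lambda)\,d\lambda\le\sum_kZ_k\int_0^{1/\mu}I_k(\lambda)\prod_{j\ne k}(1+\lambda Z_j)\,d\lambda.$$
The $k$th integral is bounded and independent of $Z_k$, so the right side has mean zero. Thus $\mathbb EF(\Lambda)\le1$. Since $F(\Lambda)=x$ whenever $\max F\ge x$, Markov's inequality finishes the proof. ∎

**Dropout noise.** By the lemma, $\max F<e^{N\ell}$ outside an event of probability at most $e^{-N\ell}$. Assume this inequality and fix $s\in(0,1)$.

Because $s(\mu+d)<1$, the point $\lambda=s/(1-sd)$ lies in $[0,1/\mu]$. At this point,
$$1+\lambda Z_k=\frac{1+s(X_k-\bar X)}{1-sd}.$$
We have $-\log(1-sd)\ge sd$, and for $z\ge-s$,
$$z-\log(1+z)=\int_0^z\frac{w}{1+w}\,dw\le\frac{z^2}{2(1-s)}.$$
Apply the latter to $z=s(X_k-\bar X)$ and average over $k$. The linear terms cancel, leaving
$$\ell>\frac1N\log F(\lambda)\ge sd-\frac{s^2v}{2(1-s)}.$$
With $q=(1-s)/s$, this reads $d<\ell+q\ell+v/(2q)$. Taking the infimum over $q>0$ gives $d\le\ell+\sqrt{2v\ell}$, which proves (6).

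**Union bound over all pairs.** Condition on the weights. For each ordered pair $i\ne j$, rescale the differences $y_i^{(k)}-y_j^{(k)}$ affinely to $[0,1]$ and apply (6). Outside an event of probability at most $K^2e^{-N\ell}=\delta/2$, all pairs satisfy
$$\big|(\hat\rho_t(i)-\hat\rho_t(j))-(\mu_t(i)-\mu_t(j))\big|\le\sqrt{2\widehat V_{ij,t}\,\ell}+R\ell.$$

**Stability and bias.** By their definitions and the triangle inequality,
$$\big|(\mu_t(i)-\mu_t(j))-(\rho(i)-\rho(j))\big|\le\varepsilon_t^{\rm stab}+\beta_i+\beta_j.$$
Adding the last two displays and using $c_t\ge1$ and $\kappa\ge R$ proves the theorem. ∎

## B Gap-Dependent Sample Complexity Upper Bound

### B.1 Proof of Lemma 3.4

Write $b=b_t$, $h=ch_t$ and $x^+=\max\{x,0\}$. On $\mathcal E$, the choice of $(b,h)$ gives $\rho(j)-\rho(i)\le B$ for all $i\in U_t$ and $j\in C_t$.

Every arm of $C_t\cup\{b\}$ thus has reward at most $\rho(b)+B^+$, and this set omits only $m-1$ arms of the pool. Likewise, all $m+1$ arms of $U_t\cup\{h\}$ have reward at least $\rho(h)-B^+$. Therefore
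$$\rho_{(m)}\le\rho(b)+B^+,\qquad\rho_{(m+1)}\ge\rho(h)-B^+.$$
Substituting into the definition of the gaps yields
$$\Delta\le B^++(\rho(b)-\rho(h))^+.$$

On $\mathcal E$ we also have $\rho(b)-\rho(h)\le B_t(b,h)=2W-B$. This upper bound is nonnegative, since (A1) gives $B\le W$. Hence
$$\Delta\le2W+B^+-B,$$
which is the first claim. As $B^+\le W$, it gives $B\le3W-\Delta$. Together with $B\le W$, this is the second claim. ∎

### B.2 Proof of Theorem 3.3(ii)

Suppose $a$ is pulled in round $t$, and put $g=\max\{\varepsilon,\Delta_t(a)/2\}$. Since $\varepsilon<B\le W$, Lemma 3.4 gives $g\le W$. By (A2),
$$g\le W\le c_t\sqrt{2\widehat V_{b_t\,ch_t,t}\,\ell}+\tfrac23g.$$
So (5) holds with $g$ in place of $\varepsilon$, and the count of pulls is unchanged. ∎
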